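# Bounded Weighted Model Integration over Non-Linear Real Arithmetic: High Precision in the Counting Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) asks for the integral of a weight function over the solutions of a formula. For semi-algebraic weights and domains, Akshay et al. (2025) gave an approximation algorithm that terminates but can need $2^p$ boxes to produce $p$ bits. We show that, for a bounded domain and a bounded weight given by formulas in conjunctive normal form, $p$ bits of absolute and relative accuracy can be computed by uniform threshold circuits of size $N^{O(n^4)}$ and absolutely constant depth. Here $n$ is the number of variables, and $N$ bounds $n$, $p$, the degrees, the coefficient lengths and the number of atoms. It follows that bounded WMI can be approximated to exponentially many bits in the counting hierarchy, and hence in polynomial space, even for arbitrary formulas whose polynomials are given by arithmetic circuits. For each fixed $n$, boundedness can be dropped and finiteness of the integral can be decided. The algorithm evaluates the formula at the nodes of an explicit cubature rule. Its error analysis rests on the Schwarz lemma for variations of Hodge structure.

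## 1 Introduction

Inference in a model with continuous variables and logical constraints amounts to integrating a density over the solutions of a formula. This task is known as weighted model integration (WMI) [Belle et al., 2015]. With polynomial constraints the answer can be transcendental, so one asks for an approximation with a guaranteed error.

Akshay et al. [2025] gave such a guarantee for semi-algebraic weights on bounded semi-algebraic sets. Their algorithm classifies boxes by linear programming, and their main theorem says that it stops with additive error at most $\epsilon$. They also note that it parallelizes well. The theorem bounds neither the work nor the parallel time.

For satisfiability much more is known: the existential theory of the reals has recently been moved from $\mathsf{PSPACE}$ into the counting hierarchy $\mathsf{CH}$ [Meiburg, 2026; OpenAI, 2026]. Those results do not give a method for integration. Satisfiability is settled by finitely many algebraic sample points, whereas high-precision methods reach an integral by sequential analytic continuation, one dimension after another.

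**Our contributions.** Call an instance *bounded* if its domain is bounded and its weight is bounded on that domain.

1. We approximate bounded instances in conjunctive normal form by threshold circuits whose **depth does not depend on the dimension** or on any other parameter. Their size is singly exponential in the dimension and polynomial in $\log(1/\epsilon)$. The error is both additive and relative (Theorem 1).
2. We deduce that bounded WMI, with the dimension part of the input, can be approximated **to exponentially many bits in $\mathsf{CH}$** (Corollary 1). We know of no earlier bound of this kind, even with $\mathsf{PSPACE}$ in place of $\mathsf{CH}$.
3. In each fixed dimension we also treat unbounded domains and weights, and decide whether the integral converges.

The main new ingredient is a bound on the analytic continuation of marginals (Lemma 5). It lets us place quadrature nodes using only a singly exponential number of singularities. No differential equation is ever computed or solved.

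**Related Works.** Sampling [Koiran, 1995] has cost polynomial in $1/\epsilon$. Moment relaxations [Henrion et al., 2009] give convergent bounds, with recent refinements for quasi-homogeneous sublevel sets [Henrion and Lasserre, 2026]. The closest work is that of Lairez et al. [2019], adapted to convex bodies by Ramesh and Weiss [2026]. It computes the volume of a *fixed* compact basic set in time quasi-linear in $p$ by solving Picard–Fuchs equations. Its bound in terms of the input is conditional and covers only the algebraic subroutines. We borrow its view of slice integrals as periods that are analytic between critical values. We do not improve its sequential time on a fixed instance.

Constant-depth elimination was developed by Andrews and Wigderson [2024] and Andrews et al. [2026], and carried to the reals by Meiburg [2026] and OpenAI [2026]. Our computation with traces of roots follows this line. Jeřábek [2012] found roots of constant-degree polynomials with threshold circuits. We also use Newman's approximation of the sign function [Newman, 1964], sinc quadrature [Stenger, 1993], modular evaluation as in [Allender et al., 2009], and Simpson's estimate for Higgs fields [Simpson, 1990] with the constant of Sabbah and Schnell [2022].

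## 2 Preliminaries

**Semi-algebraic Sets and Functions.** A set is *semi-algebraic* if it is defined by a Boolean combination of atoms $f>0$ and $f\ge0$ with $f$ a polynomial. A function is semi-algebraic if its graph is. For semi-algebraic $S\subseteq\mathbb R^n$ and $w:\mathbb R^n\to\mathbb R_{\ge0}$, put $\mathrm{WMI}(S,w)=\int_S w\,dx$. We write $I=[-1,1]$. Constants in $O(\cdot)$ are absolute, and $c(n)$ denotes a number depending only on $n$.

**Threshold Circuits.** A computation has *cost* $Z$ if it is in DLOGTIME-uniform $\mathsf{TC}^0$ once its input is padded to length $Z$. It thus has threshold circuits of size $Z^{O(1)}$ and constant depth. One circuit family serves all values of $n$, unless $n$ is declared fixed.

Iterated sums and products of integers, division, sorting and Chinese remaindering are in uniform $\mathsf{TC}^0$ [Hesse et al., 2002]. We keep fractions unreduced and store polynomials densely, with a common denominator. By Kronecker substitution, iterated sums, iterated products and substitutions of polynomials in $O(n)$ variables have cost $Z^{O(n)}$, where $Z\ge n$ bounds the degrees, the bit sizes and the number of operands.

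**Problem Statement.** The input consists of an integer $p\ge1$ and formulas for $S$ and for $\{(x,y):y<w(x)\}$. As in the volume step of [Akshay et al., 2025], the formulas are in conjunctive normal form (CNF). Their atoms involve integer polynomials of degree at most $d\ge1$, with coefficients of at most $\tau$ bits. Let $N$ be the number of atom occurrences plus $n+d+\tau+p+2$. We seek a dyadic number $M$ with

$$|M-\mathrm{WMI}(S,w)|\le 2^{-p}\min\{1,\mathrm{WMI}(S,w)\}.\tag{1}$$

**Assumption: Boundedness.** Except in Theorem 1(ii), the instance is bounded. The bounds need not be supplied. The algorithm of Akshay et al. needs the same hypothesis, since its second step computes a finite upper bound on $w$.

**Example 1.** Let $S=[0,1]$ and $w(x)=x$. Subdivision cannot decide a box whose interior meets the line $y=x$. A box containing a piece of this line of horizontal length $\ell$ has area at least $\ell^2$, so $k$ undecided boxes have total area at least $1/k$. Reducing that area below $2^{-p}$ takes more than $2^p$ boxes.

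## 3 Algorithm

The algorithm has three steps. The first two follow the plan of [Akshay et al., 2025], and the third replaces subdivision. The lemmas are proved in the appendices.

1. ***Step 1.*** Express the integral as the volume of a set $S'$.
2. ***Step 2.*** Bound $S'$ and its volume, and rescale $S'$ into a cube.
3. ***Step 3.*** Build a cubature rule and apply it to the indicator of $S'$.

**Step 1. Reduction to Volume Computation.** Put $S'=\{(x,y):x\in S,\ 0<y<w(x)\}$. By Fubini's theorem, $\operatorname{vol}S'=\mathrm{WMI}(S,w)$. From now on $y$ is counted among the $n$ variables, and $f_1,\dots,f_s$ are the non-zero polynomials in the formula for $S'$.

**Step 2. Bounds on $S'$.**

**Lemma 1.** *There is $K_0=N^{O(n)}$ such that $\operatorname{vol}S'$ is zero or at least $2^{-K_0}$. If $S'$ is bounded, then $S'\subseteq[-2^{K_0},2^{K_0}]^n$.*

For (1) it therefore suffices to reach additive error $2^{-p-K_0-2}$, and to return $0$ when the estimate is below $2^{-K_0-1}$. We rescale by $2^{K_0}$, so that $S'\subseteq I^n$, and aim for additive error $2^{-p'}$ with $p'=p+(n+1)K_0+3$. This leaves room for a final rounding. The rescaled $f_i$ have bit size $N^{O(n)}$.

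**Step 3. Volume Approximation.** For an integer $J\ge1$, define a variant of Newman's function:

$$\Pi_J(u)=\prod_{j=0}^J(2^j+u)^{2J},\qquad \beta_J(u)=\Pi_J(u)+\Pi_J(-u),\qquad \sigma_J(u)=\frac{\Pi_J(u)-\Pi_J(-u)}{\beta_J(u)}.$$

**Lemma 2.**

*(a) For real $u$, we have $\beta_J(u)\ge1$ and $0\le\sigma_J(u)\operatorname{sign}u\le1$.*

*(b) If $1\le|u|\le2^J$, $|\operatorname{Re}u|\ge\kappa|u|$ and $\kappa J\ge1$, then $\beta_J(u)\ne0$ and $|\sigma_J(u)-\operatorname{sign}\operatorname{Re}u|\le4\cdot2^{-\kappa J}$.*

*(c) If $|u|\le1/(16J)$, then $\beta_J(u)\neq0$ and $|\sigma_J(u)|\le16J|u|$.*

Choose $b,J=N^{O(n)}$ so that $|2^bf_i|\le2^J$ on $I^n$ and $s(8n2^{n-b/d}+2^{n+3-J})\le2^{-p'-2}$. Put

$$B=\prod_{i=1}^s\beta_J(2^bf_i)^2,\qquad e_i=1-\sigma_J(2^bf_i)^2.$$

**Lemma 3.** *We have $\sum_i\int_{I^n}e_i\le2^{-p'-2}$, and there is a function $g$ with $|\mathbf 1_{S'}-g|\le\sum_ie_i$ on $I^n$. Each of $g,e_1,\dots,e_s$ takes values in $[0,1]$ and has the form $A/B$ for a polynomial $A$ of degree $N^{O(n)}$.*

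It remains to integrate all such quotients by a single rule.

**Proposition 4 (Cubature).** *Let $Y\ge n+2$. Let $B\in\mathbb Z[x_1,\dots,x_n]$ have degree and bit size at most $Y$, with $B\ge1$ on $I^n$. Put*

$$\mathcal G=\{A/B: A\in\mathbb R[x],\ \deg A\le Y,\ |A|\le B\text{ on }I^n\}.$$

*At cost $Y^{O(n^3)}$ one can compute a cubature rule $\mathcal Q$, with $Y^{O(n^2)}$ rational nodes in $I^n$ and non-negative rational weights, such that $|\mathcal Q(g)-\int_{I^n}g|\le2^{-Y}$ for every $g\in\mathcal G$.*

The construction has four parts. Put $\eta=2^{-3Y}$. For $g\in\mathcal G$, let the *marginal* $g_k(x_1,\dots,x_k)$ be the mean of $g$ over the other $n-k$ variables.

**Singularities of Marginals.** Each marginal is close to an analytic function with few singularities and controlled growth.

**Lemma 5.** *There is $K=Y^{O(n)}$ with the following property. For $1\le k\le n$ one can compute, at cost $Y^{O(n^2)}$, a polynomial $\Delta_k\in\mathbb Q[x_1,\dots,x_{k-1}][t]$, monic in $t$, of degree and bit size at most $K$. For each $a\in I^{k-1}$, the roots of $\Delta_k(a,\cdot)$ have modulus at most $2^K$. Moreover, for each $g\in\mathcal G$ there is a function $F$, holomorphic near $I$, such that:*

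*(a) $|F(t)-g_k(a,t)|\le\eta$ on $I$;*

*(b) if $t_0\in I$, $0<r\le1$, and $\Delta_k(a,\cdot)$ has no root in the disc $|t-t_0|<r$, then $F$ extends holomorphically to this disc, and $|F(t)|\le(2/r)^K$ for $|t-t_0|\le r/2$.*

**Locating the Singularities.** We need the real parts of the roots as explicit rational functions of $a$. Such a function is stored as a numerator and a denominator, and is *defined* where the denominator is non-zero.

**Lemma 6.** *Let $\Delta\in\mathbb Q[a][t]$ be monic of degree $E\ge2$ in $t$, with at most $n$ parameters $a$. Let $Z$ bound $n$, the degree and bit size of $\Delta$, and an integer $b\ge1$. At cost $Z^{O(n)}$ one can compute $O(E^5)$ functions $\rho_i\in\mathbb Q(a)$, of degree and bit size $Z^{O(1)}$, with the following property. If $a$ is real and all roots of $\Delta(a,\cdot)$ have modulus at most $2^b$, then the real part of each root is within $2^{-b}$ of some defined value $\rho_i(a)$.*

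**The One-Dimensional Rule.** Between consecutive singularities we use a fixed pattern of nodes.

**Lemma 7.** *Given $Y$, $K$ and $J_0$, one can compute in $\mathsf{TC}^0$ a rational $\zeta>0$ with $\log(1/\zeta)=O(Y+\log J_0)$, and rationals $\lambda_l\in(0,1)$ and $\nu_l\ge0$ with $\sum_l\nu_l=1$. Their number, bit size and cost are polynomial in $Y$, $K$ and $\log J_0$, and they have the following property.*

*Let $F$ be as in Lemma 5. Let $-1=u_0\le\dots\le u_j=1$ with $j\le J_0$. Suppose that the real part of each root of $\Delta_k(a,\cdot)$ is within $\zeta^2$ of some $u_i$ or of $\mathbb R\setminus I$. Then*

$$\Big|\sum_{i<j}\frac{u_{i+1}-u_i}{2}\sum_l\nu_lF\big((1-\lambda_l)u_i+\lambda_lu_{i+1}\big)-\frac12\int_IF\Big|\le\eta.$$

**Computing All Coordinates at Once.** The nodes for $x_k$ depend on $x_1,\dots,x_{k-1}$. The next lemma keeps this dependence from adding depth.

**Lemma 8.** *Let integers $y_1,\dots,y_v$ be defined by $y_k=U_k(y_1,\dots,y_{k-1})$, for integer polynomials $U_k$. If $Z$ bounds the input length and the bit sizes of the $y_k$, then all $y_k$ can be computed at cost $Z^{O(v)}$.*

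*Proof of Proposition 4.* Take a bound $J_0=O(K^5)$ on the number of functions in Lemma 6, increased by two, and apply Lemma 7. Apply Lemma 6 to each $\Delta_k$, with $b=Y^{O(n)}$ chosen so that $b\ge K$ and $2^{-b}\le\zeta^2$. Add the constants $\pm1$ to each list. This gives functions $\rho_{k,i}(x_1,\dots,x_{k-1})$.

For $a\in I^{k-1}$, sort those values $\rho_{k,i}(a)$ that are defined and lie in $I$, breaking ties by index. They form a partition to which Lemma 7 applies. The resulting rule has non-negative weights of sum one. By Lemma 5(a), it approximates $\frac12\int_Ig_k(a,t)\,dt=g_{k-1}(a)$ within $3\eta$.

A *name* is a sequence $(i_k,i_k',l_k)_{k\le n}$. Its node is given by

$$x_k=(1-\lambda_{l_k})\rho_{k,i_k}(x_{<k})+\lambda_{l_k}\rho_{k,i_k'}(x_{<k}).\tag{2}$$

The name is *valid* if, for every $k$, the indices $i_k,i_k'$ are consecutive in the sorted list at $x_{<k}$. Its weight is then

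$$\prod_{k=1}^n\nu_{l_k}\big(\rho_{k,i_k'}(x_{<k})-\rho_{k,i_k}(x_{<k})\big).\tag{3}$$

Let $\mathcal Q$ consist of the valid names. Then $2^{-n}\mathcal Q$ is the $n$-fold iterate of the one-dimensional rules. Their errors add, so $|\mathcal Q(g)-\int g|\le2^n\cdot3n\eta\le2^{-Y}$.

There are $Y^{O(n^2)}$ names, and we process them in parallel. Write each $x_k$ as an unreduced quotient of integers, and homogenize (2) in each earlier pair of integers. This gives a recurrence for $2n$ integers whose polynomials have degree and bit size $Y^{O(n)}$. The integers therefore have $Y^{O(n^2)}$ bits, and Lemma 8 computes them at cost $Y^{O(n^3)}$. A name that produces a zero denominator is invalid. For the other names all prefixes $x_{<k}$ are now known, so validity and (3) can be evaluated for all $k$ in parallel. ∎

**Algorithm 1** Integration by cubature

1. Form $S'$ and rescale it into $I^n$.
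2. Compute $B$. Choose $Y=N^{O(n)}$ large enough for Proposition 4 to cover the functions of Lemma 3, with $(s+1)2^{-Y}\le2^{-p'-1}$.
3. For all $k$ in parallel, compute $\Delta_k$ and the functions $\rho_{k,i}$.
4. For all names in parallel, compute the node, its validity and its weight.
5. Add the weights of the valid names whose nodes satisfy the formula for $S'$.
6. Undo the scaling and round as in Step 2.

**Algorithm Correctness and Complexity.**

**Theorem 1.** *Let an instance be given in CNF as in Section 2.*

*(i) If the instance is bounded, Algorithm 1 returns $M$ satisfying (1). It is implemented by uniform threshold circuits of size $N^{O(n^4)}$ whose depth is an absolute constant.*

*(ii) For each fixed $n$, without any boundedness assumption, uniform constant-depth threshold circuits of size $N^{c(n)}$ decide whether $\mathrm{WMI}(S,w)$ is finite and, if so, compute $M$ satisfying (1).*

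*Proof.* Line 5 computes $\mathcal Q(\mathbf 1_{S'})$. The weights are non-negative, so Lemma 3 and Proposition 4 give

$$
\begin{aligned}
|\mathcal Q(\mathbf 1_{S'})-\operatorname{vol}S'|
&\le\sum_i\mathcal Q(e_i)+\Big|\mathcal Q(g)-\int g\Big|+\sum_i\int e_i\\
&\le2\sum_i\int e_i+(s+1)2^{-Y}\le2^{-p'}.
\end{aligned}
$$

By Step 2, this yields (1). The algorithm has a constant number of stages, each of cost at most $Y^{O(n^3)}=N^{O(n^4)}$. This proves (i). Part (ii) is proved in Appendix E. ∎

## 4 Complexity Consequences

Recall that $\mathsf{CH}=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots\subseteq\mathsf{PSPACE}$.

**Corollary 1.** *Let bounded instances be given by arbitrary quantifier-free formulas, with polynomials given by division-free arithmetic circuits over $\mathbb Z$, and with $p$ in binary. There is a choice of $M$ satisfying (1) whose $j$-th bit, for $j$ in binary, is computable in $\mathsf{CH}$.*

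*Proof.* Let $\ell$ be the input length. The polynomials have degree and bit size below some $Z=2^{O(\ell)}$. Substitute $x_j=2^{(2Z)^j}$ and evaluate the circuits by Lemma 8, at cost $2^{\ell^{O(1)}}$. The coefficients can be read from the signed digits of the results.

Now $N=2^{O(\ell)}$, so Algorithm 1 has cost $2^{\ell^{O(1)}}$. Its only use of CNF is in line 5. Within this cost, any formula can be evaluated in constant depth by trying all truth assignments to its subformulas. Finally, uniform constant-depth threshold circuits of exponential size can be evaluated in $\mathsf{CH}$ [Andrews et al., 2026, §6.1]. ∎

Because the error is relative, the corollary also approximates conditional probabilities given by quotients of two bounded instances, however small the non-zero denominator is.

**Comparison with Lower Bounds.** The problem is $\#\mathsf P$-hard: a formula in the atoms $x_j>0$ defines a subset of $I^n$ whose volume is its number of models.

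It is also $\exists\mathbb R$-hard. After homogenizing with a new variable $x_0>0$ and intersecting with the unit ball, a system of strict inequalities is feasible exactly when the volume is positive. This feasibility problem is $\exists\mathbb R$-complete [Schaefer and Štefankovič, 2017]. Since (1) detects zero, Corollary 1 contains the inclusion $\exists\mathbb R\subseteq\mathsf{CH}$ as a special case. It does not contain the extension to $\exists\forall$ sentences in [OpenAI, 2026].

## Conclusion

Bounded semi-algebraic WMI can be approximated to exponentially many bits in the counting hierarchy, by circuits whose depth does not grow with the dimension. The result is theoretical: the exponents are large and the algorithm has not been implemented. We have not determined the level of $\mathsf{CH}$ that is needed. Our treatment of unbounded instances is limited to fixed dimension, and the method does not decide whether an integral equals a given non-zero rational.

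## Appendix A. Bounds and Rational Approximation

We use two bounds for quantifier elimination [Basu et al., 2006, Theorem 14.16], for formulas whose atom count, degrees and bit sizes are $N^{O(1)}$.

- Eliminating one block of $n$ variables, with one free variable, gives polynomials of degree and bit size $N^{O(n)}$.
- If the total number of variables depends only on $n$, elimination gives at most $N^{c(n)}$ polynomials of degree and bit size $N^{c(n)}$.

In the first case, Cauchy's root bound places the absolute value of every finite non-zero endpoint of the resulting subset of $\mathbb R$ between $2^{-N^{O(n)}}$ and $2^{N^{O(n)}}$. The second case is analogous.

*Proof of Lemma 1.* For the radius, apply the first bound to $\{r:\exists x\in S',\ |x|^2\ge r\}$. If $\operatorname{vol}S'>0$, the set

$$\{r>0:\exists x\in S',\ r(1+|x|^2)\le1,\ f_i(x)^2\ge r\text{ for all }i\}$$

is a non-empty interval with left endpoint $0$. It therefore contains some $r\ge2^{-N^{O(n)}}$. Within unit distance of the corresponding $x$, all gradients $\nabla f_i$ are at most $2^{N^{O(n)}}$. The signs of the $f_i$ are thus constant on a cube about $x$ of side $2^{-N^{O(n)}}$, and this cube lies in $S'$. ∎

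*Proof of Lemma 2.* The polynomial $\beta_J$ is even, has non-negative coefficients, and satisfies $\beta_J(0)\ge2$. Also $\sigma_J$ is odd, and $0\le\Pi_J(-u)\le\Pi_J(u)$ for $u\ge0$. This gives (a).

For (b), assume $\operatorname{Re}u>0$ and put $q=\Pi_J(-u)/\Pi_J(u)$. Every factor $(2^j-u)/(2^j+u)$ has modulus at most one. When $2^j\le|u|<2^{j+1}$,

$$\Big|\frac{2^j-u}{2^j+u}\Big|^2=1-\frac{4\cdot2^j\operatorname{Re}u}{|2^j+u|^2}\le1-\frac{8\kappa}{9}.$$

Hence $|q|\le2^{-\kappa J}\le1/2$, and $\sigma_J=(1-q)/(1+q)$ gives (b).

For (c), write $\sigma_J=\tanh v$ with $v=2J\sum_j\operatorname{artanh}(2^{-j}u)$. Then $|v|\le8J|u|\le1/2$, so $\cosh v\ne0$ and $|\tanh v|\le2|v|$. ∎

*Proof of Lemma 3.* First, $\sup_{I^n}|f_i|\ge2^{-d}$. Indeed, after substituting $x_j=(z_j+z_j^{-1})/2$, a monomial of top degree gives a Fourier coefficient of modulus at least $2^{-d}$.

The Remez inequality of Brudnyi and Ganzburg [1973] states that

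$$\sup_{I^n}|f|\le(4n2^n/\operatorname{vol}V)^d\sup_V|f|$$

for $\deg f\le d$ and $V\subseteq I^n$ of positive measure. So $\{|f_i|\le2^{-b}\}$ has volume at most $8n2^{n-b/d}$ in $I^n$. Elsewhere $e_i\le2^{3-J}$ by Lemma 2(b). The choice of $b$ and $J$ gives the integral bound.

Let $\Phi:\{\pm1\}^s\to\{0,1\}$ give the truth value of the formula on each sign vector, and put

$$g=\sum_{\varepsilon\in\{\pm1\}^s}\Phi(\varepsilon)\prod_i\frac{1+\varepsilon_i\sigma_J(2^bf_i)}{2}.$$

This is the expectation of $\Phi$ on independent random signs. If no $f_i(x)$ vanishes, the $i$-th random sign is wrong with probability $(1-|\sigma_J(2^bf_i(x))|)/2\le e_i(x)$, and a union bound applies. If $f_i(x)=0$, then $e_i(x)=1$. The claims on ranges and denominators follow from the definitions. ∎

## Appendix B. Algebra in Constant Depth

*Proof of Lemma 8.* For each prime $q\le CZ$, with $C$ a large constant, test all $q^v$ tuples of residues against the $v$ equations. Exactly one tuple passes. The product of these primes exceeds $2^{Z+1}$, so Chinese remaindering recovers the $y_k$. ∎

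Call a system *monic* if it has the form $G_j=z_j^{d_j}-R_j$ for $1\le j\le v$, with $\deg_zR_j<d_j$. The coefficients may depend polynomially on parameters. The quotient algebra is free of rank $E=\prod d_j$ over the parameter ring. The determinant $\operatorname{Nm}(h)$ of multiplication by $h$ is therefore a polynomial in the parameters. It equals the product of the values of $h$ at the $E$ solutions, counted with multiplicity.

**Lemma 9.** *Let a monic system and $h$ have rational coefficients and $O(n)$ variables in all. Let $Z$ bound $n$, $E$, the degrees and the bit sizes. Then $\operatorname{Nm}(h)$ has degree and bit size $Z^{O(1)}$, and is computable at cost $Z^{O(n)}$.*

*Proof.* By the logarithmic residue formula [Aizenberg and Yuzhakov, 1983, §21], the sum $\operatorname{Tr}(h)$ of the values of $h$ at the solutions is the coefficient of $(z_1\cdots z_v)^{-1}$ in

$$h\cdot\det(\partial G/\partial z)\cdot\prod_{j=1}^v\sum_{l\ge0}R_j^l\,z_j^{-d_j(l+1)}.$$

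Counting degrees shows that only $l\le\deg_zh$ contributes. The Jacobian can be expanded over its $v!\le Z^{O(n)}$ permutations, with a common denominator. Next,

$$\operatorname{Nm}(1-Th)\equiv\sum_{l=0}^E\frac1{l!}\Big(-\sum_{j=1}^E\operatorname{Tr}(h^j)\frac{T^j}{j}\Big)^l\pmod{T^{E+1}},$$

and the coefficient of $T^E$ is $(-1)^E\operatorname{Nm}(h)$. These formulas use a constant number of layers of iterated sums and products, and give the stated bounds. ∎

*Proof of Lemma 6.* The idea is to rank clusters of roots along a direction, and then to average the roots of a given rank. Put $W=C(b+E^2)$ for a large absolute constant $C$. Put $J=10E^4W$ and $\theta=1/(2E^2+3)$. We define one function for each triple

$$\delta\in\{2^{-W},2^{-2W},\dots,2^{-E^2W}\},\qquad\alpha\in\{1+il:0\le l\le E^2\},\qquad j\in\{-E,\dots,E\}.$$

Let $\psi_j$ be the Lagrange polynomial that is $1$ at $j$ and $0$ at the other integers of $[-E,E]$. With sums over the roots of $\Delta(a,\cdot)$, counted with multiplicity, set

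$$\operatorname{rk}(t)=\sum_{r'}\sigma_J\Big(\frac{\alpha(t-r')}{\delta}\Big),\qquad\rho(a)=\operatorname{Re}\frac{\sum_rr\,\psi_j(\operatorname{rk}(r))}{\sum_r\psi_j(\operatorname{rk}(r))}.\tag{4}$$

*Computation.* For polynomials $U,V$ with $\operatorname{Nm}(V)\ne0$, the sum $\sum_rU(r)/V(r)$ is the coefficient of $T$ in $\operatorname{Nm}(V+TU)$, divided by $\operatorname{Nm}(V)$. Apply Lemma 9 in this way to $\operatorname{rk}$, and then to the two outer sums. Treat $i$ as a parameter and reduce modulo $i^2+1$. For real $a$, the real part is obtained by multiplying through by the conjugate denominator. The resulting function is defined whenever all denominators in (4) are non-zero.

*Choice of $\delta$ and $\alpha$.* Fix $a$. There are fewer than $E^2$ pairs of roots. So for some $\delta$, every pair is either *close*, with $|r-r'|\le2^{-W}\delta$, or *far*, with $|r-r'|>\delta$.

For $u\ne0$, at most one $\alpha$ satisfies $|\operatorname{Re}(\alpha u)|<\theta|u|$. Two such values would give $|\operatorname{Im}u|<2\theta|u|$ and $|\operatorname{Re}u|<(2E^2+1)\theta|u|$, hence $|u|<|u|$. We may therefore choose $\alpha$ with $|\operatorname{Re}\alpha(r-r')|\ge\theta|r-r'|$ for all pairs.

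*Ranks.* Put $\varphi(r)=\operatorname{Re}(\alpha r)/\delta$. Then $|\varphi(r)-\varphi(r')|$ exceeds $\theta$ for far pairs and is at most $\theta$ for close pairs. Define

$$j(r)=\sum_{r'\text{ far from }r}\operatorname{sign}(\varphi(r)-\varphi(r')).$$

Viewed as zero for close pairs, the contribution of each $r'$ is a non-decreasing function of $\varphi(r)$. If $r,\tilde r$ are far and $\varphi(r)>\varphi(\tilde r)$, the contribution of $r'=\tilde r$ is strictly larger for $r$. Hence roots with the same value of $j(\cdot)$ are close.

Apply Lemma 2(b) with $\kappa=1/(10E^4)$ to far pairs, and Lemma 2(c) to close pairs. For large $C$, the denominators of $\sigma_J$ are non-zero and $|\operatorname{rk}(r)-j(r)|\le E2^{-W/2}$.

Finally, fix a root $r$ and take $j=j(r)$. We have $|\psi_j'|\le(2E+1)^{2E}$ on the disc of radius $E+1$. So $\psi_j(\operatorname{rk}(\tilde r))$ is within $2^{-W/3}$ of the indicator of $j(\tilde r)=j$. The outer denominator in (4) then has modulus at least $1/2$. The quotient differs from $r$ by $O(E2^b2^{-W/3})\le2^{-b}$. ∎

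## Appendix C. Analytic Continuation of Marginals

We use the following facts about a smooth hypersurface $X\subset\mathbb P^{m+1}$ of degree $D$, with the Fubini–Study metric; see [Voisin, 2002] for the Hodge theory.

- Its volume is $D\pi^m/m!$, and its primitive cohomology in degree $m$ has rank at most $D^{m+1}$.
- In a smooth family, the primitive cohomology is a flat direct summand and forms a polarized variation of Hodge structure. Periods of holomorphically varying holomorphic $m$-forms are holomorphic.
- The Hodge norm of a primitive class is the $L^2$ norm of its harmonic representative. Consequently, the primitive part of the class of a closed form $\Theta$ has norm at most $\|\Theta\|_{L^2}$.

**Lemma 10.** *Let $c$ be a flat section of a polarized variation of Hodge structure of rank $\varrho$ on the disc $|t-t_0|<r$. Then $\|c_t\|\le e^{3\varrho^2}\|c_{t_0}\|$ for $|t-t_0|\le r/2$.*

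*Proof.* Rescale to the unit disc. Simpson's basic estimate, in the form of [Sabbah and Schnell, 2022, §16], states that on the punctured unit disc the Higgs field $\vartheta$ satisfies

$$\|\vartheta_{\partial/\partial t}\|\le\frac{C_0}{|t|\,\big|\log|t|\big|},\qquad C_0=\tfrac12\tbinom{\varrho+1}{3}^{1/2}.$$

For a point with $|t|\le1/2$, apply this on a punctured disc of radius $1/4$ whose centre is at distance $1/(4e)$ from the point. It gives $\|\vartheta_{\partial/\partial t}\|\le4eC_0\le3\varrho^2$. The flat connection is the sum of a unitary connection and $\vartheta+\vartheta^*$. Hence $|d\log\|c\||\le6\varrho^2|dt|$ for $c\ne0$, and we integrate along a radius. ∎

*Proof of Lemma 5.* Put $m=n-k+1$. Regard $g$ as a function of one additional, unused variable, so that $g_k$ is a mean over $m\ge1$ variables. Let $\mathbb T^m$ be the unit torus in $\mathbb C^m$.

**(1) A torus integral.** Substituting cosines gives

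$$g_k(a,t)=4^{-m}\int_{[0,2\pi]^m}g(a,t,\cos\phi_1,\dots,\cos\phi_m)\prod_j|\sin\phi_j|\,d\phi.$$

Take $J=6Y$ and $h(u)=u\,\sigma_J(2^Ju)$. By Lemma 2, $0\le h\le1$ and $|h(u)-|u||\le2^{2-J}$ on $I$. Replacing each $|\sin\phi_j|$ by $h(\sin\phi_j)$ changes the integral by at most $(\pi/2)^mm2^{2-J}\le\eta/2$.

Since $h$ is even, the new integrand is rational in the cosines. Its denominator is $B\prod_j\beta_J(2^J\sin\phi_j)\ge1$. Put $z_j=e^{i\phi_j}$, and clear negative exponents and powers of two. We obtain polynomials $P,Q$ in $(a,t,z_1,\dots,z_m)$ with

$$\Big|g_k(a,t)-(4i)^{-m}\int_{\mathbb T^m}\frac PQ\,dz\Big|\le\frac\eta2.\tag{5}$$

On $I^k\times\mathbb T^m$ we have $|Q|\ge1$ and $|P|\le|Q|$. The polynomial $Q$ has integer coefficients, is independent of $g$, and is computable at cost $Y^{O(n)}$. Both polynomials have degree $Y^{O(1)}$ and coefficients at most $2^{Y^{O(1)}}$. For $P$ the coefficient bound follows from $|P|\le|Q|$, by expanding in Chebyshev polynomials in $(a,t)$ and in monomials in $z$.

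**(2) A period of a hypersurface.** Choose $D=Y^{O(1)}$, independent of $g$, with $D\ge\deg Q+3$ and $D\ge\deg P+m+2$. Put $\Lambda=2^{D+6Y}$ and

$$H=t^D+\sum_{j=0}^mz_j^D+\Lambda z_0\,Q(a,t,z_1,\dots,z_m).$$

Fix $a\in I^{k-1}$. Let $X_t\subset\mathbb P^{m+1}$ be the projective closure of $\{H(a,t,\cdot)=0\}$. It is smooth at infinity, because the top-degree part of $H$ in $z$ is $\sum z_j^D$. When $X_t$ is smooth, the residue

$$\omega_t=\frac{\Lambda P\,dz_1\wedge\dots\wedge dz_m}{\partial H/\partial z_0}$$

is a holomorphic $m$-form on all of $X_t$, since $\deg P\le D-m-2$.

A gradient bound gives $\gamma$, with $2^{-Y^{O(1)}}\le\gamma<1/2$, such that $|Q|\ge1/2$ whenever $\operatorname{dist}(t,I)<\gamma$ and $|\log|z_j||<\gamma$ for $1\le j\le m$. In this region, on $|z_0|=1$, the last term of $H$ dominates the others, since $\Lambda/2>(m+2)2^D$. By Rouché's theorem, $H$ has exactly one zero $z_0=y(t,z_1,\dots,z_m)$ in the unit disc. It is simple and depends holomorphically on its arguments.

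Let $\Gamma_t\subset X_t$ be the graph of $y$ over $\mathbb T^m$, and define

$$F(t)=(4i)^{-m}\int_{\Gamma_t}\omega_t=(4i)^{-m}\int_{\mathbb T^m}\frac{P}{Q+Dy^{D-1}/\Lambda}\,dz.$$

This is holomorphic near $I$. For $t\in I$, its integrand differs from $P/Q$ by at most $2D/\Lambda$. Since $(\pi/2)^m\,2D/\Lambda\le\eta/2$, inequality (5) gives (a).

**(3) The singular fibres.** Put

$$G_j=\frac1D\frac{\partial H}{\partial z_j}\quad(0\le j\le m),\qquad G_*=H-\sum_jz_jG_j.$$

This is a monic system in $(t,z_0,\dots,z_m)$, with leading terms $z_j^{D-1}$ and $t^D$. Its rank is $E=D(D-1)^{m+1}=Y^{O(n)}$. Define $\Delta_k(a,T)=\operatorname{Nm}(T-t)$. Lemma 9 gives the required cost, degree and bit size. A singular point of $X_t$ solves the system, so $X_t$ is smooth when $\Delta_k(a,t)\ne0$.

We need a quantitative version of this. For a vector $\xi$ with $\|\xi\|_\infty\le1$, let $\Delta_k(a,T;\xi)$ be the same norm for the system $G=\xi$. It is a polynomial in $\xi$. At a solution, the equation belonging to the largest coordinate bounds that coordinate by some $R=2^{Y^{O(1)}}$. This proves the bound on the roots. It also gives $|\Delta_k(a,t;\xi)|\le(R+2)^E$ for $|t|\le2$.

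Let $|t|\le2$, let $z=(z_0,\dots,z_m)$ be an affine point of $X_t$, and put $\xi=G(t,z)$. Then $\|\xi\|_\infty\le(1+|z|)\,|\nabla_zH|$. If $\|\xi\|_\infty\le1$, we have $\Delta_k(a,t;\xi)=0$, and the classical Schwarz lemma on the line through $\xi$ gives

$$|\Delta_k(a,t)|\le2(R+2)^E\|\xi\|_\infty.$$

This inequality is trivial if $\|\xi\|_\infty>1$. For $|z|$ beyond a threshold $2^{Y^{O(1)}}$, the leading terms instead give $|\nabla_zH|\ge2^{-Y^{O(1)}}|z|^{D-1}$.

Now let $t_0,r$ be as in (b), and let $|t-t_0|\le r/2$. Then $|\Delta_k(a,t)|\ge(r/2)^E$. Combining the two ranges of $z$, we get

$$|\nabla_zH|\ge2^{-Y^{O(n)}}r^E(1+|z|)^{D-1}\quad\text{on the affine part of }X_t.\tag{6}$$

**(4) The norm of the form.** Let $dV$ be Euclidean volume on the affine part of $X_t$. By (6) and the degree bound on $P$,

$$\|\omega_t\|^2=2^m\int\frac{|\Lambda P|^2}{|\nabla_zH|^2}\,dV\le2^{Y^{O(n)}}r^{-2E}\int\frac{dV}{(1+|z|^2)^{m+1}}.$$

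Relative to the Euclidean metric, the Fubini–Study metric on $\mathbb C^{m+1}$ has the eigenvalue $(1+|z|^2)^{-1}$ with multiplicity $m$, and the eigenvalue $(1+|z|^2)^{-2}$ once. The last integral is therefore at most the Fubini–Study volume of $X_t$. Thus

$$\|\omega_t\|\le2^{Y^{O(n)}}r^{-E}.\tag{7}$$

**(5) The norm of the cycle.** Choose a smooth function $\chi$ supported in $[-\gamma/2,\gamma/2]$, with integral one and $0\le\chi\le2/\gamma$. The graph of $y(t_0,\cdot)$ over the polyannulus $\{|\log|z_j||<\gamma\}$ is open in $X_{t_0}$. On it define

$$\Theta=\bigwedge_{j=1}^m\chi(\log|z_j|)\,d\log|z_j|,$$

and extend by zero. This is a smooth closed form. By Fubini's and Stokes' theorems it is, up to sign, Poincaré dual to $\Gamma_{t_0}$.

On its support, Cauchy's estimate bounds the derivatives of $y$ by $O(1/\gamma)$. There the Fubini–Study metric and the Euclidean metric in $(z_1,\dots,z_m)$ are comparable within a factor $2^{Y^{O(1)}}$. Hence

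$$\|\Theta\|_{L^2}\le2^{Y^{O(1)}}.\tag{8}$$

**(6) Continuation.** The family $X_t$ is smooth over $|t-t_0|<r$. So the primitive part of $[\Theta]$ extends to a flat section $c_t$ on this disc. The class of $\omega_t$ is primitive, having type $(m,0)$. Consequently

$$t\longmapsto\pm(4i)^{-m}\int_{X_t}c_t\wedge\omega_t$$

is holomorphic on the disc and agrees with $F$ near $t_0$. By the identity theorem, it agrees with $F$ on the part of $I$ inside the disc.

The rank satisfies $\varrho\le D^{m+1}=Y^{O(n)}$. For $|t-t_0|\le r/2$, Cauchy–Schwarz, Lemma 10, (7) and (8) give

$$|F(t)|\le\|c_t\|\,\|\omega_t\|\le e^{3\varrho^2}\,2^{Y^{O(n)}}r^{-E}\le(2/r)^K$$

for a suitable $K=Y^{O(n)}$. This proves (b). ∎

## Appendix D. The One-Dimensional Rule

*Proof of Lemma 7.* Let $C$ be a large absolute integer. Put $\zeta=\eta/(CJ_0)$ and $q=1+1/L$, where $L$ is $CK$ times the bit length of $1/\zeta$. For $|l|\le L^2$, set

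$$\lambda_l=\zeta+(1-2\zeta)\frac{q^l}{1+q^l},\qquad\nu_l\propto\frac{q^l}{(1+q^l)^2},\qquad\sum_l\nu_l=1.$$

These have the stated size and cost. Note that $|F|\le2$ on $I$. An interval of the partition of length below $2\zeta$ therefore contributes error $O(\zeta)$.

Consider a longer interval $[u,v]$. Remove a fraction $\zeta$ at each end, leaving $[u',v']$. This changes the mean of $F$ by $O(\zeta)$. Each removed piece has length at least $2\zeta^2$, and every root has real part within $\zeta^2$ of the complement of $(u,v)$. So Lemma 5(b) applies at each $t_0\in[u',v']$, with

$$r=\operatorname{dist}(t_0,\{u',v'\})+\zeta^2\le1.$$

The extensions agree on overlaps, since they agree on real segments. Thus $F$ is holomorphic and bounded by $M_0=(2/\zeta^2)^K$ on the rhombus

$$u'\le\operatorname{Re}t\le v',\qquad|\operatorname{Im}t|\le\tfrac12\operatorname{dist}(\operatorname{Re}t,\{u',v'\}).$$

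Let $\lambda(x)=1/(1+e^{-x})$. The map $x\mapsto u'+(v'-u')\lambda(x)$ sends the strip $|\operatorname{Im}x|<1/3$ into this rhombus, because $\tan(1/3)<1/2$. In the strip, $|\lambda'(x)|\le2\lambda'(\operatorname{Re}x)$. The mean of $F$ over $[u',v']$ is $\int_{\mathbb R}\Psi$, where

$$\Psi(x)=F\big(u'+(v'-u')\lambda(x)\big)\lambda'(x).$$

We use the following bound [Trefethen and Weideman, 2014, Theorem 5.1]. Suppose a function is holomorphic in $|\operatorname{Im}x|<a_0$, tends uniformly to zero at infinity, and has $L^1$ norm at most $M_1$ on each horizontal line. Then the trapezoidal rule of step $h$ has error at most $2M_1/(e^{2\pi a_0/h}-1)$.

Apply it to $\Psi$ with $a_0=1/3$, $M_1=2M_0$ and $h=\ln q\in[1/(2L),1/L]$. The error is $O(M_0e^{-2L})$. Dropping the terms with $|l|>L^2$ adds $O(e^{-L/2})$. The same estimates for the constant function $1$ show that normalizing the weights adds $O(e^{-L/2})$.

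The resulting nodes and weights are those defined above, and $M_0e^{-L/2}\le\zeta$. Summing over the intervals gives total error $O(J_0\zeta)$, which is at most $\eta$ for large $C$. ∎

## Appendix E. Unbounded Instances in Fixed Dimension

*Proof of Theorem 1(ii).* Work with the unscaled set $S'$. For $R\ge2$, let $S'_R=\{x\in S':R<\|x\|_\infty\le2R\}$. We compare its volume with a semi-algebraic function of $R$.

Let $\varphi_n(R,x)$ be the indicator of $S'_R$, and define successively

$$\varphi_{k-1}(R,x_{<k})=\sup\{h(v-u):h\ge0,\ u<v,\ \varphi_k(R,x_{<k},t)\ge h\text{ for all }t\in(u,v)\}.$$

Each $\varphi_k(R,\cdot)$ is supported in $[-2R,2R]^k$ and bounded by $(4R)^n$. By quantifier elimination, its graph has a description whose atom count, degrees and bit sizes are $N^{c(n)}$.

For $h>0$, the set $\{t:\varphi_k>h\}$ is therefore a union of at most $C_1=N^{c(n)}$ points and intervals. Each has length at most $\varphi_{k-1}/h$. Integrating over $h$, and splitting at $h=(4R)^{-n-1}$, gives

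$$\varphi_{k-1}\le\int\varphi_k\,dt\le(4R)^{-n}+C_2\ln(4R)\,\varphi_{k-1},\qquad C_2=(2n+1)C_1.$$

Iterating over $k$ yields

$$\varphi_0(R)\le\operatorname{vol}S'_R\le(C_2\ln4R)^n\big(\varphi_0(R)+n/R\big).\tag{9}$$

The semi-algebraic function $\varphi_0$ has a limit in $[0,\infty]$ as $R\to\infty$. For a suitable $K_1=N^{c(n)}$ there are two cases.

- If the limit is positive, it exceeds $2^{-K_1}$, by quantifier elimination and Cauchy's bound. So $\{R:\varphi_0(R)\ge2^{-K_1}\}$ contains a half-line.
- If the limit is zero, the graph eventually lies on an algebraic curve of degree at most $K_1$. The Newton–Puiseux theorem gives $\varphi_0(R)=O_{\varphi_0}(R^{-1/K_1})$. So $\{R:R\,\varphi_0(R)^{2K_1}\le1\}$ contains a half-line.

Quantifier elimination bounds the finite endpoints of both sets. Hence there is $K=N^{c(n)}$ such that either $\varphi_0(R)\ge2^{-K}$ for all $R\ge2^K$, or $\varphi_0(R)\le R^{-1/K}$ for all $R\ge2^K$. We may take $K\ge C_2$, and $K$ large in terms of $n$.

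In the first case, infinitely many disjoint shells have volume at least $2^{-K}$, so the integral diverges. In the second case, (9) gives $\operatorname{vol}S'_R\le R^{-1/(2K)}$ for $R\ge2^{K^3}$. Summing over dyadic shells, we get

$$\operatorname{vol}\big(S'\setminus[-R,R]^n\big)\le4K\,R^{-1/(2K)}.\tag{10}$$

At $R=2^{K^3}$, the shell has volume at least $2^{-K}$ in the first case and at most $2^{-K^2/2}$ in the second. Steps 2 and 3, applied to this bounded set, distinguish the two cases.

In the second case, (10) gives $R$ with $\log R=N^{c(n)}$ such that the tail is at most $2^{-p-K_0-3}$. Apply Steps 2 and 3 to $S'\cap[-R,R]^n$ with this same additive error. The volume gap in Lemma 1 does not require boundedness, so the final test of Step 2 yields (1). All of these computations have constant depth and cost $N^{c(n)}$. ∎
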